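# More Walks, Longer Walks: Lower Bounds for Wander with Fixed Weights and Growing Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk graph models break symmetries by sampling, and their sampling budget can be raised after training. Wander (Tichelman et al., 2026) is universal on connected $n$-node graphs with walks of length $n$ when its parameters and budget are chosen together. We study fixed parameters and a budget tending to infinity, with softmax consensus and a local sampler, as in Wander's implementation. Length $n$ then no longer suffices. For $m\ge n^{100}$ relation types, we construct a prior whose Bayes predictor recovers all masked labels with high probability, while probabilities predicted from walks of length $c\,n\min(n,\log m)$ tend to chance level. This holds at every depth, width, and fixed label rate. On simple graphs in which at most four nodes share a feature vector, the random label mask can replace the lost sampling noise, and we determine the exact threshold. The worst-case walk length is $\Theta(n)$ when the mask has less than half a bit of collision entropy per node, and $\Theta(\log n)$ when it has more. The same threshold separates linear from at most logarithmic worst-case Weisfeiler–Leman dimension when random colors are added to graphs with color classes of size at most four.

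## 1 Introduction

Random walks give graph foundation models two attractive properties. Their randomness separates nodes that deterministic models confuse, and their number can be changed at inference time. Tichelman et al. (2026) rely on both in Wander. They prove that walks of length $n$ suffice to approximate the Bayes-optimal predictor, and they point out that a trained model can be run with as many walks as the guarantee requires.

These properties are in tension. The universality proof identifies nodes by random visit counts, using a consensus protocol that retains those counts and parameters chosen for the budget. The implemented protocol takes softmax averages, whose fluctuations vanish as the budget grows. The observation supplies a second source of randomness, namely which labels are revealed. *How long must the walks be for one checkpoint to work at all large budgets? When can the label mask break the symmetries that sampling no longer breaks?*

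**Table 1.** Worst-case walk length at label rate $\beta$, where $\beta_c\approx0.178$.

| Parameters | Graphs | Label rate | Walk length |
|---|---|---|---|
| Matched to the budget (Tichelman et al.) | edge-typed | any | at most $n$ |
| Fixed (Theorem 3) | edge-typed, $m\ge n^{100}$ | any | $\Omega(n\min(n,\log m))$ |
| Fixed (Theorem 4) | simple, multiplicity $\le4$ | $\beta<\beta_c$ or $\beta>1-\beta_c$ | $\Theta(n)$ |
| Fixed (Theorem 4) | simple, multiplicity $\le4$ | $\beta_c<\beta<1-\beta_c$ | $\Theta(\log n)$ |

We give three results. The first two concern softmax consensus with local samplers.

**(1) A superlinear lower bound.** With sufficiently many relation types, but only polynomially many, a fixed checkpoint needs walks of length $\Omega(n\log n)$. With exponentially many it needs $\Omega(n^2)$. Shorter walks tend to chance level at every masked node, regardless of depth and label rate.

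**(2) An exact supervision threshold.** On simple graphs of multiplicity at most four, the required length drops from linear to logarithmic at the label rate
$$\beta_c=\tfrac12\Big(1-\sqrt{\sqrt2-1}\Big).$$
We prove matching upper and lower bounds on both sides. The main step is a counting argument showing that no graph in this class, whatever its degrees, withstands more noise than the Cai–Fürer–Immerman (CFI) construction.

**(3) A threshold for the Weisfeiler–Leman hierarchy.** For the same multiplicity and arbitrary i.i.d. node colors, the worst-case Weisfeiler–Leman (WL) dimension drops from $\Omega(n)$ to $O(\log n)$ at half a bit of collision entropy per node.

## 2 Related work

**Random walks for graph learning.** Anonymous walks determine graph neighborhoods (Micali and Zhu, 2016), and covering walks yield universal models (Kim et al., 2025a,b). Tönshoff et al. (2023) compare walk features with the WL hierarchy, and Ito et al. (2025) study a color refinement on complete sets of walks. Our lower bounds allow anonymized walks, arbitrary depth, context attention, global relation states, and random supervision together.

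**Random features and smoothed analysis.** Random identifiers make message passing universal (Abboud et al., 2021). Nerem et al. (2026) show that finitely many random colors can fail for one-dimensional WL, because one of many small gadgets stays monochromatic. Our logarithmic lower bound uses this idea. Following Gaudio et al. (2022), Anastos et al. (2024) show that $O(n)$ random edge changes make any graph easy to canonize, by decomposing it into small pieces. Our clusters are analogous to those pieces. We perturb only node colors and locate the exact transition for multiplicity four.

**Hard instances for refinement.** Two-dimensional WL identifies all graphs of multiplicity at most three (Immerman and Lander, 1990), whereas multiplicity four can require linear dimension (Cai et al., 1992). Fuhlbrück et al. (2021) analyze this case without noise. We use the four-node CFI gadget and the list of links between small classes described there. Our edge-typed construction adapts multipedes and random parity systems (Gurevich and Shelah, 1996; Dawar and Khan, 2019). We also borrow the comparison of global and local density from Krivelevich (2018), and a counting argument in the style of Müller (1977).

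## 3 Preliminaries

**Graphs and observations.** Graphs have node features, node labels, and typed edges. Names of nodes, relation types, feature dimensions, and classes carry no information. Priors have finite support on connected $n$-node graphs with common feature and label dimensions. A graph is *simple* if it has one symmetric relation and no loops. A *block* is a maximal set of nodes with equal features, and the *multiplicity* is the largest block size.

An observation at *label rate* $\beta\in(0,1)$ shows all edges and features and reveals each label independently with probability $\beta$. The query consists of all masked nodes. The Bayes predictor $M_p^\star$ returns their posterior class probabilities under the prior $p$. For a predictor $M$, let
$$\operatorname{score}_v(M)=\mathbb E\big[M(G)_{v,Y_v}\,\big|\,v\text{ is masked}\big]$$
be the expected probability given to the true class of $v$. With two classes, chance level is $1/2$.

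**Checkpoints.** An *item* is a node or a relation type, including the `start` type that opens every walk. A forward pass draws a uniformly random order of the feature and label channels. Nodes are initialized from their features and observed labels in this order, and relation types share one initial state. Each layer then performs three operations.

1. It updates each node by a continuous function of its state and the multiset of states of labeled nodes.
2. It samples $K$ walks of length $S$. Each is recorded with its directions and current states, and with nodes and types renamed by first appearance. A continuous map of the recording assigns a proposal $\Delta$ and a confidence $\lambda$ to every occurrence of an item.
3. It adds to each item's state the coordinatewise average
$$\sum e^{\lambda}\Delta\Big/\sum e^{\lambda}\tag{1}$$
over its occurrences, or zero if there are none.

A continuous readout returns class probabilities. A *checkpoint* $\theta$ fixes the depth, width, modules, sampler, and $S$, but not $K$. Its output is $M_{\theta,K}$.

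**Local samplers.** The *trace* of a walk consists of its anonymized form and directions, the features, observed labels, and degrees along it, and the number of typed edges between consecutive nodes. A sampler is *local* if it draws independent walks from finitely many laws in fixed limiting proportions, each law proportional to a fixed function of the trace. All checkpoints below use local samplers.

These definitions include the node-classification forward pass in Appendix A of Tichelman et al., with its non-backtracking sampler. They also allow walks to be filtered by whether they visit a labeled node.

**Collision entropy.** For a distribution $(p_i)$ on colors, put $\kappa=\sum_i p_i^2$. Its collision entropy is $-\log_2\kappa$ bits. For the mask, $\kappa=\beta^2+(1-\beta)^2$, and $\kappa<2^{-1/2}$ exactly when $\beta_c<\beta<1-\beta_c$.

## 4 The large-budget limit

We first describe what a checkpoint computes as its budget grows. All proofs are given in Appendix A.

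**Proposition 1.** *Fix a checkpoint, an observation, and a channel order. As $K\to\infty$, all states converge in probability to the limit states obtained by replacing both sums in (1) by their expectations per walk.*

The lower bounds rest on the following criterion for equality of limit states.

**Proposition 2.** *Assign kinds to the items in a family of observations. Suppose that a node's kind determines its features and observed label, and that each node kind occurs equally often in all observations. Suppose also that, for any items $x$ in $G$ and $x'$ in $G'$ of the same kind, some bijection between the length-$S$ walks of $G$ and $G'$*

- *preserves traces and the kind at every position, and*
- *matches occurrences of $x$ exactly with occurrences of $x'$.*

*Then, for every checkpoint with walk length $S$ and every channel order, the limit state of an item depends only on its kind.*

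## 5 Theoretical analysis of walk length

Throughout, $K\to\infty$ is taken at fixed $n$. The $o(1)$ terms vanish as $n\to\infty$, uniformly over checkpoints.

**Edge-typed graphs.** Relation types carry no labels, so the mask does not mark them directly. We use them to encode long parity equations, each of which takes many steps to read.

**Theorem 3.** *There is $c>0$ such that the following holds for every fixed $\beta\in(0,1)$, all large $n$, and all $m\ge n^{100}$. Some two-class prior $p$ on graphs with $n$ nodes and at most $m$ relation types satisfies, at every node $v$,*
$$\operatorname{score}_v(M_p^\star)=1-o(1),\qquad \lim_{K\to\infty}\operatorname{score}_v(M_{\theta,K})\le\tfrac12+o(1)$$
*for every checkpoint with $S\le c\,n\min(n,\log m)$.*

The universality theorem of Tichelman et al. applies to this prior with $S=n$. Theorem 3 does not contradict it. It shows that the theorem cannot be strengthened to one softmax checkpoint serving all large budgets, even with more layers and only on average over masks.

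**Simple graphs.** Without relation types, the answer depends on the amount of supervision.

**Theorem 4.** *Fix $\beta\in(0,1)\setminus\{\beta_c,1-\beta_c\}$. Put $s(n)=\log n$ if $\beta_c<\beta<1-\beta_c$, and $s(n)=n$ otherwise. There are $c,C>0$, depending only on $\beta$, such that the following hold for all large $n$.*

*(a) Some two-class prior $p$ on simple graphs of multiplicity four has a designated node $\tau$ with*
$$\operatorname{score}_\tau(M_p^\star)=1-o(1),\qquad \lim_{K\to\infty}\operatorname{score}_\tau(M_{\theta,K})\le\tfrac12+o(1)$$
*for every checkpoint with $S\le c\,s(n)$.*

*(b) For every prior $p$ on simple graphs of multiplicity at most four and every $\epsilon>0$, some checkpoint with $2n+1$ layers and simple random walks of length $S\le C\,s(n)$ satisfies*
$$\liminf_{K\to\infty}\Pr\big[\|M_{\theta,K}-M_p^\star\|_\infty<\epsilon\big]\ge1-1/n.$$

The constant comes from a branching process. A symmetry entering a CFI gadget can leave in two directions, and each exchanges two pairs of nodes. Its branching number under the mask is therefore $2\kappa^2$. For the converse, we show that specifying a surviving symmetric region costs essentially at most a quarter of a bit per node, while its survival probability is at most $\kappa^{1/2}$ per node.

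**Weisfeiler–Leman dimension.** The WL dimension of a colored graph is the least $k$ for which $k$-dimensional WL distinguishes it from every non-isomorphic graph.

**Theorem 5.** *Add an independent color to every node, drawn from a fixed distribution with collision probability $\kappa$.*

*(a) If $\kappa>2^{-1/2}$, some simple $n$-node graphs of multiplicity four have WL dimension $\Omega(n)$ with probability $1-o(1)$.*

*(b) If $\kappa<2^{-1/2}$, every simple $n$-node graph of multiplicity at most four has WL dimension $O(\log n)$ with probability at least $1-1/n$.*

## 6 Conclusion

Raising the budget of a fixed softmax checkpoint removes the sampling noise on which Wander's universality proof relies. On edge-typed graphs this forces superlinear walks. On simple graphs of multiplicity at most four, a mask with more than half a bit of collision entropy per node makes logarithmic walks sufficient, and a mask with less does not.

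These are worst-case statements about limiting probabilities. They do not identify a practical budget at which performance deteriorates, and they do not rule out correct decisions with vanishing margins. The upper bound uses unrestricted modules and permits backtracking. We leave open the critical rate itself, and whether half a bit remains the threshold for simple graphs of larger multiplicity.

## A Proofs

### A.1 The large-budget limit

*Proof of Proposition 1.* There are finitely many walks, and their empirical frequencies converge in probability. After division by $K$, both sums in (1) are continuous in these frequencies and the current states. An item is either almost surely never visited or has a positive limiting denominator. Induction over layers gives the claim. ∎

*Proof of Proposition 2.* Initial states depend only on kinds. Suppose this holds before a layer. The multiset of states of labeled nodes is then common to all observations, so it still holds after the node update. The bijection preserves traces, and hence the normalizing constants and probabilities of each sampling law. It also preserves recordings. Both expectations in (1) therefore agree for $x$ and $x'$. ∎

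### A.2 Edge-typed graphs

*Proof of Theorem 3.* Put
$$N=\lfloor(n-1)/2\rfloor,\qquad w=\min\{N/2,\log_4(m/n)\},\qquad k=\lfloor N/1000\rfloor.$$
For large $n$ we have $w\ge60\ln(4N)$. The nodes are a hub, two nodes $z^0,z^1$ for each variable $z\in[N]$, and one further node if $n$ is even. The nodes $z^0,z^1$ share a scalar feature, and features are otherwise distinct.

The labels will be independent fair bits. Call $z$ *free* if $z^0$ and $z^1$ have the same observed label. Observed labels take three values, so variables are free independently with probability at least $1/3$. Let $F$ be the set of free variables.

**The equations.** Let $\Phi\in\mathbb F_2^{4N\times N}$ have independent entries equal to $1$ with probability $w/N$, and let $V_i$ be the support of row $i$. With probability $1-o(1)$ over $\Phi$ and $F$:

- (E1) $\Phi$ has full column rank.
- (E2) Every row has $|V_i|\le2w$ and $|V_i\cap F|\ge w/6$.
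- (E3) For every $i$, any $k$ other rows are linearly independent on the columns $F\setminus V_i$.

Chernoff bounds show that (E2) fails with probability at most $4N(e^{-w/3}+e^{-w/24})=o(1)$. A sum of $s$ entries is odd with probability
$$\tfrac12\big(1-(1-2w/N)^s\big)\ge\tfrac14\min(1,2ws/N).$$
Hence (E1) fails with probability at most $\sum_{s\ge1}\binom Ns(e^{-N}+e^{-2ws})=o(1)$.

For (E3), fix $i$ and $s$ other rows. Each column is free, lies outside $V_i$, and has odd sum on those rows with probability at least $\min(1,2ws/N)/24$. The failure probability is thus at most
$$4N\sum_{s=1}^k\binom{4N}{s}\big(e^{-N/24}+e^{-ws/12}\big)=o(1),$$
because $\sum_{s\le k}\binom{4N}s\le(4000e)^{N/1000}\le e^{N/100}$. By averaging, fix $\Phi$ for which (E1)–(E3) hold with probability $1-o(1)$ over $F$. Its rows are distinct by (E3).

**The prior.** For $b\in\mathbb F_2^{4N}$, define $G_b$ as follows. One neutral relation type joins the hub to every other node. For each row $i$ and each $a\in\mathbb F_2^{V_i}$ of parity $b_i$, a type $(i,a)$ joins the hub to the nodes $z^{a_z}$ with $z\in V_i$. There are at most $1+2N4^w\le m$ types.

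Draw $b$ uniformly from a linear complement $Q$ of the column space of $\Phi$. Since $\dim Q=3N\ge n$, we can take the label vector to be the image of $b$ under a linear surjection onto $\mathbb F_2^n$. The labels are then independent fair bits.

An isomorphism $G_b\to G_{b'}$ that ignores labels maps $z^j$ to $z^{j+f_z}$ for some $f$. Since the rows are distinct, $b+b'=\Phi f$. This forces $b=b'$ and $f=0$. The observation thus determines $b$ and the name of every node, and one revealed label fixes the class names. The Bayes score is $1-o(1)$.

**Matching the walks.** Let $S\le kw/6$. Fix observed labels for which (E2) and (E3) hold, and consider all $G_b$ consistent with them. Give $z^0,z^1$ a common kind when $z$ is free. The kind of $(i,a)$ consists of $i$ and $a|_{V_i\setminus F}$. Every other item has its own kind.

Fix $x$ in $G_b$ and $x'$ in $G_{b'}$ of the same kind. The *projection* of a walk replaces $z^j$ by $z$ and $(i,a)$ by $i$. We match walks separately for each projection. Call row $i$ *read* if every variable in $V_i\cap F$ is an endpoint of a step using that row. Each step has just one endpoint other than the hub, so by (E2) at most $k$ rows are read.

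Choose $f\in\mathbb F_2^N$, supported on $F$, such that:

- $(\Phi f)_i=b_i+b_i'$ for every read row $i$;
- $f|_{V_h}=a+a'$ if $x=(h,a)$ and $x'=(h,a')$;
- $f_z=j+j'$ if $x=z^j$ and $x'=z^{j'}$.

To do so, first prescribe $f$ on one row $h$, with parity $b_h+b'_h$. If $x=(h,a)$, use $a+a'$. If $x=z^j$ with $z$ free and contained in a row, take that row and adjust the parity on another free variable. Otherwise take any row, and set $f_z$ directly if necessary. By (E3), the remaining read rows can be satisfied using $F\setminus V_h$.

For each row $i$, put $g_i=f|_{V_i}$ if this vector has parity $b_i+b_i'$. Otherwise the row is unread, and we obtain $g_i$ by changing $f|_{V_i}$ at a free variable that its steps do not touch. The maps
$$z^j\mapsto z^{j+f_z},\qquad(i,a)\mapsto(i,a+g_i)$$
are kind-preserving bijections that send $x$ to $x'$. They and their inverses preserve every edge that a walk with this projection can use. Degrees are unchanged. The number of edges between the hub and $z^j$ is $1+\sum_{i:z\in V_i}2^{|V_i|-2}$, independently of $b$ and $j$. Traces are therefore preserved.

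By Proposition 2, the limit output at each node does not depend on $b$, given the observed labels. A masked label is still a fair bit under this conditioning, so its conditional score is $1/2$. The excluded observations have probability $o(1)$, also given that $v$ is masked. Finally, $kw/6=\Omega(n\min(n,\log m))$. ∎

### A.3 Lower bounds for simple graphs

**The CFI graphs.** Let $B$ be a connected cubic graph on $N$ vertices, where $N$ is the largest even integer with $4N<n$. Each vertex $v$ gives a block of four nodes $(v,a)$, where $a$ is an even-weight binary vector indexed by the edges at $v$. Different blocks have different scalar features. Given a *twist* $\sigma\in\mathbb F_2^{E(B)}$, join $(u,a)$ and $(v,a')$ for $e=uv$ when $a_e+a'_e=\sigma_e$. Add $n-4N$ nodes with unique features, each adjacent to all nodes of one fixed block, and call one of them $\tau$. The resulting graph $G_\sigma$ is connected. Write $G_e$ when only $e$ is twisted.

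The graphs $G_0$ and $G_e$ are not isomorphic. In $G_0$, the nodes $(v,0)$ are adjacent along all base edges. Such a choice of one node per block in $G_e$ would give $0=1$ on summing the edge equations.

A *flip* on a pair of edges at $v$ adds their indicator vector to every $a$ in the block of $v$. It is an isomorphism that changes the twist on those two edges. Flips along a path therefore move a twist from its first edge to its last, and flips around a cycle give an automorphism.

Now color the nodes independently. Call a pair of edges at $v$ *open* if its flip preserves the colors. This has probability $\kappa^2$. If two pairs at $v$ are open, the block is monochromatic and all three are open. This has probability $\kappa_4=\sum_i p_i^4\in(0,\kappa^2]$. A subgraph of $B$ is *open* if any two of its edges at a common vertex form an open pair.

**Lemma 6 (Surviving symmetries).** *If $\kappa>2^{-1/2}$, there are $c>0$ and base graphs $B$, for all large even $N$, such that with probability $1-o(1)$ some open subgraph $H$ has:*

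*(i) a 2-connected subgraph with more than $cN$ edges;*

*(ii) a vertex set $W$, with $|W|\ge cN$, such that deleting at most $cN$ vertices from $H[W]$ always leaves a component with more than $|W|/2$ vertices.*

*Proof.* We first compute on the cubic tree. For an edge $e$ at $v$, let $A_0(v,e)$ be the sure event. Let $A_{r+1}(v,e)$ be the event that some other edge $f=vw$ forms an open pair with $e$ and satisfies $A_r(w,f)$. These events decrease in $r$, and their probabilities obey
$$a_{r+1}=2\kappa^2a_r-\kappa_4a_r^2.$$
This map is increasing on $[0,1]$ and has the fixed point $a_*=(2\kappa^2-1)/\kappa_4\in(0,1]$. Hence $a_r$ converges and $a_r\ge a_*$. Put $\delta=\kappa_4a_*^3$ and $\gamma=\delta/20$, and fix $r\ge1$ with $3(a_r-a_{r+1})\le\delta/2$.

Choose $B$ connected, of girth at least $\max(2r+4,1/\gamma)$, and such that every set of $s\le\alpha N$ vertices spans at most $(1+\gamma)s$ edges. Such graphs exist for a small constant $\alpha>0$. In the pairing model, any fixed lower bound on girth has probability bounded away from zero, and connectivity has probability $1-o(1)$ (Wormald, 1999). The expected number of violating $s$-sets is at most
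$$\binom Ns8^s(2s/N)^{(1+\gamma)s}\le\big(16e(2s/N)^\gamma\big)^s,$$
which sums to $o(1)$ over $s\le\alpha N$.

Let $H$ consist of the edges $e=uv$ satisfying both $A_r(u,e)$ and $A_r(v,e)$, together with their endpoints. Each edge of $H$ at $v$ lies in an open pair at $v$. Since there are then either one or three open pairs at $v$, the subgraph $H$ is open.

A vertex $v$ has degree three in $H$ if its block is monochromatic and $A_r(w,vw)$ holds for all its neighbors $w$. This has probability at least $\delta$. If $e\in H$ and $A_{r+1}(v,e)$ holds, the witnessing edge also belongs to $H$. Thus $v$ has degree one with probability at most $3(a_r-a_{r+1})\le\delta/2$. Let $n_j$ count the vertices of degree $j$. Each block affects boundedly many degrees, so the bounded differences inequality gives, with probability $1-o(1)$,
$$|E(H)|-|V(H)|=(n_3-n_1)/2\ge\delta N/8.\tag{2}$$

For (i), delete all bridges of $H$. There are fewer bridges than resulting components, and every component with an edge has at least $1/\gamma$ vertices. If all components had at most $\alpha N$ vertices, the left side of (2) would be at most $2\gamma N<\delta N/8$. So some component is larger. It is bridgeless and subcubic, hence 2-connected.

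For (ii), suppose that every induced subgraph on more than $\alpha N$ vertices can be cut into components of at most half its size by deleting at most $cN$ vertices. Apply this repeatedly to the large components of $H$. There are at most $\lceil\log_2(1/\alpha)\rceil$ rounds, with at most $1/\alpha$ cuts each. The left side of (2) is then at most
$$\gamma N+3cN\lceil\log_2(1/\alpha)\rceil/\alpha,$$
a contradiction for small $c$. ∎

*Proof of Theorem 4(a).* Fix an edge $e_0$. The prior chooses $G_0$ or $G_{e_0}$ with equal probability. All labels are $1$, except that $\tau$ has label $2$ in $G_{e_0}$. Given that $\tau$ is masked, the observed labels have the same law in both cases. The Bayes predictor is exact as soon as one label is revealed.

Use the mask as the coloring. With probability $1-o(1)$ there is an open 2-connected subgraph $J$ with more than $c\,s(n)$ edges. For $\kappa>2^{-1/2}$ this is Lemma 6. Otherwise, take $B$ to be a prism and put $\ell=\lfloor\frac18\log_2N\rfloor$. The prism contains $\lfloor N/(2\ell)\rfloor$ disjoint cycles of length $2\ell$. Since $\kappa\ge1/2$, they are independently open with probability $\kappa^{4\ell}\ge N^{-1/2}$, so one of them is open with probability $1-o(1)$.

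Condition on the open pairs, and fix $J$ and an edge $e\in J$. Moving the twist from $e_0$ to $e$ translates the mask within blocks. This preserves both the open pairs and the conditional law of the mask. It therefore suffices to compare $G_0$ and $G_e$ under the same mask.

Give $(v,a)$ and $(v,a')$ the same kind when $a,a'$ agree outside $J$, and give every other item its own kind. Kinds determine observed labels because $J$ is open. Any two edges of $J$ at a vertex lie on a cycle of $J$, so kind-preserving automorphisms act transitively on each kind in both graphs.

Let $S<|E(J)|$ and group walks by their sequence of blocks. Each sequence misses some edge $e'\in J$, so its walks are the same in $G_0$ and $G_{e'}$. Flips along a path in $J$ map $G_{e'}$ to $G_e$ and preserve kinds. Composing with an automorphism matches any two prescribed nodes of the same kind. Proposition 2 shows that the limit outputs at $\tau$ coincide, so the conditional score is $1/2$. ∎

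### A.4 Small clusters above half a bit

Fix a simple graph of multiplicity at most four. A partition refining its blocks is *regular* if nodes in a common cell have equally many neighbors in each cell, and start equally many 4-cycles through each sequence of cells. Two distinct cells are *linked* if the bipartite graph between them is neither empty nor complete. A *cluster* is the union of a connected component of cells under this relation.

**Lemma 7 (Small clusters).** *If $\kappa<2^{-1/2}$, then with probability at least $1-1/n$, every regular partition with monochromatic cells has clusters of size $O(\log n)$. The constant depends only on $\kappa$.*

*Proof.* We explore a cluster to obtain a list of disjoint monochromatic sets, and then count the possible lists.

**Links.** A node *splits* a set if it is adjacent to some but not all of it. Links are biregular, so every node of a cell splits every cell linked to it. The sizes of linked cells are not coprime, which leaves $(2,2)$, $(2,4)$, $(4,4)$, and $(3,3)$. The nodes of a 2-cell linked to $P$ have complementary halves of $P$ as their neighborhoods in $P$.

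Call two blocks of size four *tied* if the graph between them is a perfect matching, the complement of one, or an 8-cycle. In these cases, the four nodes on either side have distinct neighborhoods on the other. The only other regular bipartite graph on $4+4$ nodes that is neither empty nor complete is $2K_{2,2}$.

**Exploration.** We maintain a list of disjoint *groups* of size at least two. Their union $U$ is the set of *covered* nodes. There are two invariants.

- (I1) $U$ is a union of cells. Each covered cell is a group, or is a 4-cell *halved* into two groups of size two.
- (I2) No halved cell is tied to a block disjoint from $U$.

A *step* takes the first group $g$ split by an uncovered node, and the first block containing such a node. Let $D$ consist of the uncovered nodes of this block that split $g$, and let $P$ be the cell containing $g$.

The set $D$ is a union of cells linked to $P$. This is immediate if $g=P$. If $P$ is halved, (I2) implies that the nodes of any uncovered cell linked to $P$ have just two neighborhoods in $P$, which are complementary. If one of them splits $g$, so does the other.

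We specify the step so that its possible outcomes, over all regular partitions consistent with the exploration so far, satisfy
$$\sum_{\text{outcomes}}2^{-(\text{number of newly covered nodes})/4}\le1.\tag{3}$$

*Case 1: $|D|\le3$.* Then $D$ is a cell, and we add it. There is one outcome.

Otherwise $D$ is a block of size four, forming one cell or two 2-cells. The graph between $P$ and $D$ is then biregular, and $|P|\in\{2,4\}$.

*Case 2: $P$ and $D$ are tied.* By (I2), $g=P$, so this case can be recognized from the list. The nodes of $D$ have distinct neighborhoods in $P$, so at most one division of $D$ into 2-cells is possible. Add the cells of $D$. There are at most two outcomes, each covering four nodes, and (3) holds.

*Case 3: $P$ and $D$ are not tied.* Then $D=\{a,a',b,b'\}$, where $a,a'$ share a neighborhood in $P$ and $b,b'$ share its complement. These two pairs can be recognized from $g$. The only possible divisions of $D$ into 2-cells are the *pairings* $ab\,|\,a'b'$ and $ab'\,|\,a'b$. Let $D_1,\dots,D_j$ be the blocks tied to $D$ and disjoint from $U$.

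If $D$ and at least one $D_i$ are cells, add $D$ and all cells of every $D_i$. As in Case 2, each $D_i$ has at most two possible partitions. This gives at most $2^j-1$ outcomes, each covering $4j+4$ nodes.

Otherwise, add the two pairs of a pairing $\pi$. If $D$ consists of two cells, use those. If $D$ is a cell, either pairing may be chosen. To maintain (I2), also add one 2-cell from each $D_i$. This cell can be determined from $\pi$ alone, as follows.

- Suppose the tie is a matching or its complement. If $D$ were a cell, $D_i$ would be one too, which is excluded. So the pairs of $\pi$ are cells. Exactly two nodes of $D_i$ split the first pair, and they form a cell.
- Suppose the tie is an 8-cycle on which the pairs of $\pi$ are not opposite. Exactly two nodes of $D_i$ split the first pair, and they are opposite. They form a cell if the pairs of $\pi$ are cells. They also do if $D$ is a cell, because $D_i$ is then divided into its opposite pairs.
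- Suppose the tie is an 8-cycle whose opposite pairs in $D$ form $\pi$, say $\pi=ab\,|\,a'b'$. We claim that $D_i$ is divided into its opposite pairs, and we take the first. If $D$ is a cell, the claim holds as before. Otherwise every node of $D_i$ splits both cells of $D$, so the only alternative is that $D_i$ is a cell. But its node adjacent to $a,a'$ starts a 4-cycle through the cells $\{a,b\},P,\{a',b'\}$. Its node adjacent to $a,b'$ does not, since $a$ and $b'$ have no common neighbor in $P$. Regularity excludes this alternative.

There are thus at most two further outcomes, each covering $2j+4$ nodes. The sum in (3) is at most
$$(2^j-1)2^{-j-1}+2^{-j/2}=1-\tfrac12\big(1-2^{-j/2}\big)^2\le1.$$

**Runs and restarts.** A *run* performs steps until no uncovered node splits a group. If a cell is a group, all cells linked to it are covered by the end of the run. When a cell is halved, we can choose its pairing so that at least half of any prescribed set of linked cells are covered by then. Indeed, the pairs $ab,a'b',ab',a'b$ form a connected graph on $D$, so a node that splits $D$ splits one of them.

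Fix an integer $\ell\ge2$ and a cluster with at least two cells. Start with one of its cells as a group and perform a run. Then consider the halved cells in order of creation, including those created along the way. A *restart* merges the two halves into one group and performs a run. Restart at the current cell if some choices of pairings would cover at least $\ell$ new cells, and make such choices. Otherwise skip it.

Suppose $P$ is skipped, and consider the link graph on $P$ and the currently uncovered cells. By choosing pairings, a restart could follow any path from $P$ and then cover half of the uncovered neighbors of its last cell. Hence no path from $P$ has $\ell$ edges, and every reachable cell has fewer than $2\ell$ uncovered neighbors. At most $(2\ell)^\ell$ cells, including $P$, are reachable.

At the end, every uncovered cell of the cluster is reachable through uncovered cells from a skipped cell. There are at most $|U|/2$ covered cells, so the cluster has at most $2(2\ell)^\ell|U|$ nodes.

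**Counting.** Consider final lists with $|U|=t$. There are at most $3n$ choices of initial group. The restarts occur in order of creation, so they are specified by a set of at most $t/\ell$ group indices in $[t]$. There are at most $(e\ell)^{t/\ell}$ such sets. Given these data, induction over the tree of outcomes using (3) shows that $\sum2^{-|U|/4}\le1$ over all final lists. At most $2^{t/4}$ of them have $|U|=t$.

A group $g$ is monochromatic with probability $\sum_i p_i^{|g|}\le\kappa^{|g|/2}$, independently across groups. The expected number of final lists with $t$ nodes and monochromatic groups is therefore at most
$$3n\big(2^{1/4}\kappa^{1/2}(e\ell)^{1/\ell}\big)^t.$$
Since $\kappa<2^{-1/2}$, the base is below one for a large constant $\ell$. Summing over $t\ge C'\log n$, for a large constant $C'$, gives at most $1/n$. ∎

### A.5 Upper bounds for simple graphs

We next show that small clusters can be identified from small patterns. An *embedding* is an injective map preserving colors and edges.

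**Lemma 8 (Identification).** *Let $t\ge4$, and let $G,G'$ be colored simple graphs in which each color occurs equally often, and at most four times. Suppose that, for every connected rooted colored graph with at most $t$ nodes and $3t$ edges, the number of its embeddings rooted at a node of $G$ or $G'$ depends only on that node's color. Then the colors form a regular partition of $G$. If its clusters have at most $t$ nodes, any equally colored $v\in G$ and $v'\in G'$ are matched by a color-preserving isomorphism $G\to G'$.*

*Proof.* Regularity follows by counting edges and 4-cycles. Let $Y,Y'$ be the spanning subgraphs of $G,G'$ that keep the edges inside cells and between linked cells. All other adjacencies, and the degrees in $Y,Y'$, are determined by colors.

Let $\Gamma$ be the component of $v$ in $Y$, and let $T$ be a spanning tree of $\Gamma$ rooted at $v$. It has at most $t$ nodes. Each rooted embedding of $T$ gives a vector $y\in\{0,1\}^{E(\Gamma)}$ recording which edges of $\Gamma$ are mapped to edges. Let $\mu(y)$ be the number of embeddings at $v$ with vector $y$, minus the corresponding number at $v'$. The support of $\mu$ has size at most $2\cdot4^{t-1}=2^{2t-1}$. By hypothesis, $\mu$ is orthogonal to every polynomial of degree at most $2t-1$.

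Suppose $\mu\ne0$. Repeatedly choose a coordinate that varies on the remaining support and fix it to a least frequent value. After at most $2t-1$ choices, one point remains. The indicator of these choices is a polynomial of degree at most $2t-1$ that is not orthogonal to $\mu$, a contradiction.

Thus $\mu=0$, and the all-ones vector shows that $\Gamma$ embeds at $v'$. The image lies in $Y'$ and degrees agree, so the embedding is an isomorphism onto a component. A node's color therefore determines its rooted component. Equal color counts give equally many components of each type. Matching them, with $v\mapsto v'$, yields the isomorphism. ∎

*Proof of Theorem 4(b).* If $\kappa<2^{-1/2}$, let $t\ge4$ be the bound of Lemma 7. Otherwise let $t=n$. Use simple random walks of length $S=6t$ from uniform starting nodes.

Let $\chi_0(v)$ consist of the features and observed label of $v$ in the drawn channel order. Let $\chi_{l+1}(v)$ consist of $\chi_l(v)$ and the law of the anonymized, $\chi_l$-colored walk from $v$.

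A checkpoint can compute these colors in its limit states. There are finitely many inputs, colors, and recordings. The sequence processor proposes a one-hot code of the recording at the starting position and zero elsewhere, in unused coordinates and with equal confidences. The limit of (1) is a positive multiple of the required law. The next node update converts it into a code for the new color. Each module is prescribed on a finite set and so extends continuously. With $2n+1$ layers we obtain $\chi_{2n}$.

Suppose nodes $v,v'$ of two observations have the same color under $\chi_{2n}$. Their disjoint union has $2n$ nodes, so the refinement is stable on it. A color determines the degree, because a walk $v_0,v_1,\dots$ satisfies
$$\Pr[v_3=v_1\mid v_2=v_0]=1/\deg(v_0).$$
The probability of an individual walk is thus determined by its colors. Consequently, a node's color determines how many walks of each colored anonymous pattern start there. Every connected rooted graph with at most $3t$ edges can be traversed in at most $6t$ steps, so the embedding counts of Lemma 8 agree.

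By connectivity, both observations use the same colors. If a node of color $i$ has $d_{ij}$ neighbors of color $j$, the class sizes satisfy $n_id_{ij}=n_jd_{ji}$. These equations and the total $n$ determine them, so they agree too.

The color classes refine the blocks and the mask. With probability at least $1-1/n$, the observed graph therefore has clusters of size at most $t$. On this event, Lemma 8 shows that $\chi_{2n}(v)$ determines the observation rooted at $v$, and hence the value of $M_p^\star$ there. Let the readout return this value to within $\epsilon/2$. Proposition 1 completes the proof. ∎

### A.6 Weisfeiler–Leman dimension

We use the standard equivalence of three conditions for $k\ge2$: indistinguishability by $(k-1)$-dimensional WL, equivalence in $k$-variable counting logic, and a win for Duplicator in the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996).

*Proof of Theorem 5.* For (b), take $t\ge4$ from Lemma 7, and suppose $G'$ is equivalent to the randomly colored graph in $t$-variable counting logic. Color the nodes of both graphs by their types in this logic. Color counts agree, and types determine rooted embedding counts of graphs with at most $t$ nodes. Lemmas 7 and 8 give an isomorphism.

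For (a), we follow the strategy of Cai et al. inside the open subgraph. Take $H,W$ from Lemma 6 and put $k=\lfloor cN\rfloor$. For a set $Z$ of at most $k$ base vertices, let $L(Z)$ be the component of $H[W]-Z$ with more than $|W|/2$ vertices. These components shrink as $Z$ grows. Compare the non-isomorphic graphs $G_0$ and $G_e$ under the same coloring, where $e$ is an edge of $L(\emptyset)$.

Let $Z$ be the set of base vertices of pebbled nodes. Duplicator keeps the pebbles matched by a color-preserving isomorphism $\varphi:G_{e'}\to G_e$, for some edge $e'$ of $L(Z)$. Since $G_0$ and $G_{e'}$ agree on the pebbled nodes, this matching is a partial isomorphism.

After a pebble is lifted, update $Z$; the invariant persists. For each base vertex $v$, choose an edge $e_v$ of $L(Z\cup\{v\})$. Flips along a path in $L(Z)$ give a color-preserving isomorphism $\psi_v:G_{e_v}\to G_{e'}$ that fixes all pebbled nodes. Duplicator plays $\varphi\circ\psi_v$ on the block of $v$, and the identity on the added nodes. Wherever the pebble is placed, the invariant is restored. The WL dimension is therefore at least $k=\Omega(n)$. ∎
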